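# A short proof of the contraction theorem for the proximal alternating directions method

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Liao, Han and Yang proved a contraction inequality for the proximal alternating directions method (ADM) with matrix parameters, applied to monotone variational inequalities with two linearly coupled blocks. We give a short proof, valid for a positive definite penalty matrix and positive semidefinite proximal matrices. The two sides of the inequality are the values of one quadratic function, at the new iterate and at a solution. They can be compared one block at a time, each comparison using a single subproblem. The same comparisons handle inexact subproblems. For continuous operators on closed convex sets in finite dimensions, the iterates converge whenever a primal-dual solution exists, the errors are summable, and the matrices satisfy the original conditions of uniform positive definiteness and summable variation.

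**Key words.** variational inequality – alternating directions method – contraction inequality – inexact method

## 1. Introduction

Given a closed convex set $\Omega$ and a mapping $F$, the variational inequality VI$(\Omega,F)$ asks for a point $u^*\in\Omega$ with

$$(u-u^*)^TF(u^*)\ge 0,\quad \forall u\in\Omega. \tag{1.1}$$

We are concerned with two blocks of variables, $x\in\mathcal X\subset\mathcal R^n$ and $y\in\mathcal Y\subset\mathcal R^m$. They carry monotone operators $f:\mathcal X\to\mathcal R^n$ and $g:\mathcal Y\to\mathcal R^m$, and are coupled by $Ax+By=b$, where $b\in\mathcal R^l$. With a multiplier $\lambda$ for this constraint, the problem is VI$(\mathcal Z,Q)$, where

$$z=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\quad Q(z)=\begin{pmatrix}f(x)-A^T\lambda\\ g(y)-B^T\lambda\\ Ax+By-b\end{pmatrix},\quad \mathcal Z=\mathcal X\times\mathcal Y\times\mathcal R^l. \tag{1.2}$$

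The ADM, which goes back to Glowinski and Marrocco [9] and Gabay and Mercier [8], updates $x$, $y$ and $\lambda$ in turn. Eckstein and Bertsekas [5] allowed errors in its subproblems, and Eckstein [4] added proximal terms. He, Liao, Han and Yang [11] combined both features with a penalty matrix $H_k$ and proximal matrices $R_k,S_k$ that depend on the iteration. Their main theorem [11, Theorem 1] states that, for every solution $z^*$, an exact iteration satisfies

$$\|z^{k+1}-z^*\|_{M_k}^2+\rho_k\le\|z^k-z^*\|_{M_k}^2, \tag{1.3}$$

where $\|v\|_W^2=v^TWv$ and

$$M_k=\operatorname{diag}\big(R_k,\ S_k+B^TH_kB,\ H_k^{-1}\big), \tag{1.4}$$

$$\rho_k=\|x^{k+1}-x^k\|_{R_k}^2+\|y^{k+1}-y^k\|_{S_k}^2+\|Ax^{k+1}+By^k-b\|_{H_k}^2. \tag{1.5}$$

Under the assumptions recalled below, they deduce that the distance from the inexact iterates to the solution set tends to zero [11, Theorem 4].

The proof of (1.3) in [11] adds the inequalities of the two subproblems. This leaves a term coupling the blocks, which is removed by expanding three norms and completing a square. Banert, Boţ and Csetnek [1] and Boţ and Csetnek [2] also add first and then convert the inner products into norms.

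The shortest earlier argument we know is that of He and Yuan [12,13]. Versions with both proximal terms appear in Gonçalves, Alves and Melo [10] and in Jin [14]. In the present notation it has five steps:

1. Introduce the auxiliary point $\hat z=\big(x^{k+1},\,y^{k+1},\,\lambda^k-H_k(Ax^{k+1}+By^k-b)\big)$.
2. Rewrite the three updates as one inequality, $(z-\hat z)^T\{Q(\hat z)+M_k(z^{k+1}-z^k)\}\ge0$ for all $z\in\mathcal Z$.
3. Use skew-symmetry to see that $Q$ is monotone, and eliminate $Q$ by taking $z=z^*$.
4. Apply a four-point identity for squared norms.
5. Show that the remainder $\|z^k-\hat z\|_{M_k}^2-\|z^{k+1}-\hat z\|_{M_k}^2$ equals $\rho_k$.

Our proof starts from the statement itself. Regard the left side of (1.3) as a function $E_k$ of the new pair $(x^{k+1},y^{k+1})$. *The right side is the same function evaluated at* $(x^*,y^*)$. The theorem is then the chain

$$E_k(x^{k+1},y^{k+1})\le E_k(x^{k+1},y^*)\le E_k(x^*,y^*). \tag{1.6}$$

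Each inequality comes from one subproblem, used as it stands, and one expansion of squares. There is no auxiliary point, no reformulation of the method, no coupling term and no remainder to identify.

The first inequality in (1.6) holds however $x^{k+1}$ was obtained, so errors can be inserted into the chain by the triangle inequality. Convergence then follows without the projection error bound and the summation estimates of [11, Lemma 3 and Theorem 3].

What we offer as new is the argument (1.6), which we have not seen elsewhere. Its closest relative is the treatment of Douglas–Rachford splitting through two nonexpansive half-steps, due to Lions and Mercier [15], which applies to the classical ADM through duality [5,7]. Our final limiting argument is the standard one for variable metric quasi-Fejér sequences (see Combettes and Vũ [3]), and we write it out in full. Convergence results for related variable metric methods can be found in [2,16].

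Section 2 fixes the assumptions. Section 3 states the method and proves (1.3). Section 4 treats errors and convergence, and Sect. 5 comments on the proof.

## 2. Preliminaries

All weight matrices are symmetric. We write $W\succ0$ for positive definiteness, and $W\preceq W'$ when $W'-W$ is positive semidefinite. The solution set of VI$(\mathcal Z,Q)$ is $\mathcal Z^*$. The hypotheses on the problem are those of [11].

**Assumption A.** The sets $\mathcal X$ and $\mathcal Y$ are nonempty, closed and convex, the operators $f$ and $g$ are continuous and monotone on them, and $\mathcal Z^*\neq\emptyset$.

Here monotonicity of $f$ means that $(x-x')^T(f(x)-f(x'))\ge0$ for all $x,x'\in\mathcal X$, and likewise for $g$.

Since $\mathcal Z$ is a product, a point $z^*\in\mathcal Z$ belongs to $\mathcal Z^*$ if and only if, for all $x\in\mathcal X$ and $y\in\mathcal Y$,

$$(x-x^*)^T\{f(x^*)-A^T\lambda^*\}\ge0,\quad (y-y^*)^T\{g(y^*)-B^T\lambda^*\}\ge0,\quad Ax^*+By^*=b. \tag{2.1}$$

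By monotonicity, these conditions imply, for all $x\in\mathcal X$ and $y\in\mathcal Y$,

$$(x-x^*)^T\{f(x)-A^T\lambda^*\}\ge0,\qquad (y-y^*)^T\{g(y)-B^T\lambda^*\}\ge0. \tag{2.2}$$

We need one algebraic fact. If two vectors $a$ and $c$ are both shifted by $p$, then expanding the squares gives

$$\big(\|a+p\|_W^2+\|c+p\|_W^2\big)-\big(\|a\|_W^2+\|c\|_W^2\big)=2p^TW(a+c+p). \tag{2.3}$$

This is the usual four-point identity in different letters.

## 3. The proximal ADM and its contraction property

Given $z^k=(x^k,y^k,\lambda^k)\in\mathcal R^{n+m+l}$ and matrices $H_k,R_k,S_k$, put

$$f_k(x)=f(x)-A^T[\lambda^k-H_k(Ax+By^k-b)]+R_k(x-x^k), \tag{3.1}$$

$$g_k(x,y)=g(y)-B^T[\lambda^k-H_k(Ax+By-b)]+S_k(y-y^k). \tag{3.2}$$

**The exact iteration of [11]:**

**Step 1.** *Let $x^{k+1}$ solve* VI$(\mathcal X,f_k)$.

**Step 2.** *Let $y^{k+1}$ solve* VI$(\mathcal Y,g_k(x^{k+1},\cdot))$.

**Step 3.** *Set* $\lambda^{k+1}=\lambda^k-H_k(Ax^{k+1}+By^{k+1}-b)$.

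*Remark 1.* A variational inequality with a continuous, strongly monotone mapping on a nonempty closed convex set has exactly one solution [6, Theorem 2.3.3]. Hence the iteration is well defined under Assumption A when $H_k,R_k,S_k\succ0$. This fact plays no other role below.

As in [11], we write $u=(x,y)$ and $D_k=\operatorname{diag}(R_k,S_k)$. The following theorem is (1.3) written out.

**Theorem 1** ([11, Theorem 1]). *Let $f$ and $g$ be monotone, $H_k\succ0$, $R_k,S_k\succeq0$ and $z^*\in\mathcal Z^*$. If $z^{k+1}$ is obtained from $z^k$ by Steps 1–3, then*

$$\begin{aligned}
&\|u^{k+1}-u^*\|_{D_k}^2+\|\lambda^{k+1}-\lambda^*\|_{H_k^{-1}}^2+\|B(y^{k+1}-y^*)\|_{H_k}^2\\
&\qquad+\|u^{k+1}-u^k\|_{D_k}^2+\|Ax^{k+1}+By^k-b\|_{H_k}^2\\
&\quad\le\|u^k-u^*\|_{D_k}^2+\|\lambda^k-\lambda^*\|_{H_k^{-1}}^2+\|B(y^k-y^*)\|_{H_k}^2.
\end{aligned} \tag{3.3}$$

To prove it, set $e=H_k^{-1}(\lambda^k-\lambda^*)$ and define, for all $u=(x,y)\in\mathcal R^{n+m}$,

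$$\begin{aligned}
E_k(x,y)={}&\|u-u^*\|_{D_k}^2+\|Ax+By-b-e\|_{H_k}^2+\|B(y-y^*)\|_{H_k}^2\\
&+\|u-u^k\|_{D_k}^2+\|Ax+By^k-b\|_{H_k}^2.
\end{aligned} \tag{3.4}$$

Each subproblem controls $E_k$ in its own variable.

**Lemma 1.** *Let $f,g,H_k,R_k,S_k$ and $z^*$ be as in Theorem 1.*

*(a) If $x$ solves* VI$(\mathcal X,f_k)$*, then $E_k(x,y^*)\le E_k(x^*,y^*)$.*

*(b) If $x\in\mathcal R^n$ is arbitrary and $y$ solves* VI$(\mathcal Y,g_k(x,\cdot))$*, then $E_k(x,y)\le E_k(x,y^*)$.*

*Proof.* (a) Let $d=x-x^*$. Since $Ax^*+By^*=b$, the terms of $E_k(x,y^*)$ that depend on $x$ add up to $\|a+p\|_W^2+\|c+p\|_W^2$, where

$$W=\operatorname{diag}(R_k,H_k),\quad p=(d,Ad),\quad a=(0,-e),\quad c=(x^*-x^k,\ Ax^*+By^k-b).$$

By (2.3) and (3.1),

$$\begin{aligned}
E_k(x,y^*)-E_k(x^*,y^*)&=2d^T\{R_k(x-x^k)+A^TH_k(Ax+By^k-b-e)\}\\
&=2d^Tf_k(x)-2d^T\{f(x)-A^T\lambda^*\}.
\end{aligned} \tag{3.5}$$

Testing the subproblem at $x^*$ gives $d^Tf_k(x)\le0$. Together with (2.2), this makes (3.5) nonpositive.

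(b) Let $d=y-y^*$. The terms of $E_k(x,y)$ that depend on $y$ have the same form, with

$$W=\operatorname{diag}(S_k,H_k),\quad p=(d,Bd),\quad a=0,\quad c=(y^*-y^k,\ Ax+By^*-b-e).$$

By (2.3) and (3.2),

$$\begin{aligned}
E_k(x,y)-E_k(x,y^*)&=2d^T\{S_k(y-y^k)+B^TH_k(Ax+By-b-e)\}\\
&=2d^Tg_k(x,y)-2d^T\{g(y)-B^T\lambda^*\}.
\end{aligned} \tag{3.6}$$

This is nonpositive by (2.2) and the subproblem tested at $y^*$. □

*Proof of Theorem 1.* Step 3 gives $\lambda^{k+1}-\lambda^*=-H_k(Ax^{k+1}+By^{k+1}-b-e)$, so the left side of (3.3) is $E_k(x^{k+1},y^{k+1})$, term by term. Since $Ax^*+By^*=b$, the right side is $E_k(x^*,y^*)$. By Lemma 1,

$$E_k(x^{k+1},y^{k+1})\le E_k(x^{k+1},y^*)\le E_k(x^*,y^*).$$

□

## 4. The inexact iteration and its convergence

Let $\nu_k\ge0$ with $\sum_k\nu_k<\infty$, and let $z^0$ be arbitrary. The inexact method of [11] keeps Step 3 and relaxes the other two steps.

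**Step 1′.** *Choose $x^{k+1}\in\mathcal X$ with $\|x^{k+1}-\tilde x^{k+1}\|\le\nu_k$, where $\tilde x^{k+1}$ solves* VI$(\mathcal X,f_k)$.

**Step 2′.** *Choose $y^{k+1}\in\mathcal Y$ with $\|y^{k+1}-\tilde y^{k+1}\|\le\nu_k$, where $\tilde y^{k+1}$ solves* VI$(\mathcal Y,g_k(x^{k+1},\cdot))$.

The exact method is the case $\nu_k\equiv0$. The matrices are restricted as in [11].

**Condition C.** We have $H_0\succ0$, and there are a matrix $D\succ0$ and a summable sequence $\eta_k\ge0$ such that, for all $k\ge0$,

$$(1+\eta_k)^{-1}H_k\preceq H_{k+1}\preceq(1+\eta_k)H_k,\qquad D\preceq D_{k+1}\preceq(1+\eta_k)D_k.$$

Because $\prod_k(1+\eta_k)<\infty$, the matrices $H_k$, $D_k$, $M_k$ and their inverses are bounded uniformly in $k$. Because inversion reverses the order of positive definite matrices, we also have

$$M_{k+1}\preceq(1+\eta_k)M_k. \tag{4.1}$$

**Theorem 2.** *Under Assumption A and Condition C, there is a constant $L>0$ such that the inexact iterates satisfy, for all $k\ge0$ and $z^*\in\mathcal Z^*$,*

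$$\|z^{k+1}-z^*\|_{M_k}^2+\rho_k\le\big(\|z^k-z^*\|_{M_k}+2L\nu_k\big)^2. \tag{4.2}$$

*Proof.* By (3.4), $\Phi_k=\sqrt{E_k}$ is the Euclidean norm of an affine function of $u$ with linear part

$$u\mapsto\big(D_k^{1/2}u,\ H_k^{1/2}(Ax+By),\ H_k^{1/2}By,\ D_k^{1/2}u,\ H_k^{1/2}Ax\big).$$

Hence $\Phi_k$ has a Lipschitz constant $L$ independent of $k$ and $z^*$. Using this and Lemma 1 alternately,

$$\begin{aligned}
\Phi_k(x^{k+1},y^{k+1})&\le\Phi_k(x^{k+1},\tilde y^{k+1})+L\nu_k\le\Phi_k(x^{k+1},y^*)+L\nu_k\\
&\le\Phi_k(\tilde x^{k+1},y^*)+2L\nu_k\le\Phi_k(x^*,y^*)+2L\nu_k.
\end{aligned}$$

Square both ends and identify them as in the proof of Theorem 1. □

**Theorem 3.** *Under Assumption A and Condition C, and with $\sum_k\nu_k<\infty$, the inexact iterates converge to a point of $\mathcal Z^*$. In particular $\operatorname{dist}(z^k,\mathcal Z^*)\to0$, which is* [11, Theorem 4].

*Proof.* Fix any $z^*\in\mathcal Z^*$ and let $\delta_k=\|z^k-z^*\|_{M_k}$. By (4.1) and (4.2),

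$$\frac{\delta_{k+1}^2}{1+\eta_k}+\rho_k\le(\delta_k+2L\nu_k)^2. \tag{4.3}$$

The numbers $\pi_k=\prod_{i<k}(1+\eta_i)^{1/2}\ge1$ have a finite limit, and (4.3) gives $\delta_{k+1}/\pi_{k+1}\le\delta_k/\pi_k+2L\nu_k$. Thus the nonnegative sequence $\delta_k/\pi_k+2L\sum_{i\ge k}\nu_i$ is nonincreasing. It follows that $\delta_k$ converges and that $\{z^k\}$ is bounded. Letting $k\to\infty$ in (4.3) now gives $\rho_k\to0$, and hence

$$u^{k+1}-u^k\to0,\qquad Ax^{k+1}+By^k-b\to0. \tag{4.4}$$

Take a subsequence along which $z^k\to\bar z=(\bar x,\bar y,\bar\lambda)\in\mathcal Z$. By (4.4) and $\nu_k\to0$, both $(x^{k+1},y^{k+1})$ and $(\tilde x^{k+1},\tilde y^{k+1})$ tend to $(\bar x,\bar y)$ along it, and $A\bar x+B\bar y=b$. Since the matrices are bounded and $f,g$ are continuous, (3.1) and (3.2) give, along the same subsequence,

$$f_k(\tilde x^{k+1})\to f(\bar x)-A^T\bar\lambda,\qquad g_k(x^{k+1},\tilde y^{k+1})\to g(\bar y)-B^T\bar\lambda.$$

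Passing to the limit in the two subproblems, with each test point held fixed, shows that $\bar z$ satisfies (2.1). So $\bar z\in\mathcal Z^*$.

We may therefore take $z^*=\bar z$ above. The convergent sequence $\delta_k$ then has a subsequence tending to zero. Hence $\delta_k\to0$, and $z^k\to\bar z$. □

*Remark 2.* In [11] the second subproblem is defined with the computed point $x^{k+1}$, as in Step 2′. The analysis in [11, Theorem 3] instead compares $z^{k+1}$ with a wholly exact iteration from $z^k$, in which $\tilde y^{k+1}$ solves VI$(\mathcal Y,g_k(\tilde x^{k+1},\cdot))$. Theorems 2 and 3 hold under that reading of Step 2′ too. Indeed, Lemma 1 then gives

$$\Phi_k(x^{k+1},y^{k+1})\le\Phi_k(\tilde x^{k+1},\tilde y^{k+1})+2L\nu_k\le\Phi_k(x^*,y^*)+2L\nu_k,$$

and the proof of Theorem 3 changes only in the first argument of $g_k$, which has the same limit.

## 5. Concluding remarks

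The contraction theorem of [11] and the convergence of the inexact method both follow from the two comparisons in Lemma 1.

*The source of the saving.* We use the same facts about $f$ and $g$ as the proof in [11], and (3.3) is the same bound. The saving is in the algebra. When the two subproblem inequalities are added at the outset, the two sides of (3.3) have to be reassembled from the sum. With the intermediate value $E_k(x^{k+1},y^*)$, each inequality is already a comparison of two values of $E_k$, as (3.5) and (3.6) show.

*The role of the assumptions.* Once the subproblems have solutions, monotonicity enters only through (2.2), that is, only relative to points of $\mathcal Z^*$. Continuity is needed only to identify the cluster point in Theorem 3. No rank condition on $A$ or $B$ is used.

## References

1. Banert, S., Boţ, R.I., Csetnek, E.R. (2016): Fixing and extending some recent results on the ADMM algorithm. arXiv:1612.05057
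2. Boţ, R.I., Csetnek, E.R. (2017): ADMM for monotone operators: convergence analysis and rates. arXiv:1705.01913
3. Combettes, P.L., Vũ, B.C. (2013): Variable metric quasi-Fejér monotonicity. Nonlinear Analysis **78**, 17–31
4. Eckstein, J. (1994): Some saddle-function splitting methods for convex programming. Optimization Methods and Software **4**, 75–83
5. Eckstein, J., Bertsekas, D.P. (1992): On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Mathematical Programming **55**, 293–318
6. Facchinei, F., Pang, J.S. (2003): Finite-Dimensional Variational Inequalities and Complementarity Problems, Vol. I. Springer, New York
7. Gabay, D. (1983): Applications of the method of multipliers to variational inequalities. In: Fortin, M., Glowinski, R., eds., Augmented Lagrangian Methods, pp. 299–331. North-Holland, Amsterdam
8. Gabay, D., Mercier, B. (1976): A dual algorithm for the solution of nonlinear variational problems via finite element approximation. Computers and Mathematics with Applications **2**, 17–40
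9. Glowinski, R., Marrocco, A. (1975): Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires. RAIRO Analyse Numérique **9**, 41–76
10. Gonçalves, M.L.N., Alves, M.M., Melo, J.G. (2017): Pointwise and ergodic convergence rates of a variable metric proximal ADMM. arXiv:1702.06626
11. He, B.S., Liao, L.-Z., Han, D., Yang, H. (2002): A new inexact alternating directions method for monotone variational inequalities. Mathematical Programming **92**, 103–118
12. He, B.S., Yuan, X. (2012): On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. SIAM Journal on Numerical Analysis **50**, 700–709
13. He, B.S., Yuan, X. (2022): On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization. arXiv:2204.11522
14. Jin, Q. (2023): On convergence rates of proximal alternating direction method of multipliers. arXiv:2310.06211
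15. Lions, P.-L., Mercier, B. (1979): Splitting algorithms for the sum of two nonlinear operators. SIAM Journal on Numerical Analysis **16**, 964–979
16. Lotito, P.A., Parente, L.A., Solodov, M.V. (2009): A class of variable metric decomposition methods for monotone variational inclusions. Journal of Convex Analysis **16**, 857–880
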